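\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\hull}{\textsc{HullTest}}
\newcommand{\fact}{\textsc{FactTest}}

\title{\hull: Factuality Testing with Distribution-Free Type I Error Control and Instance-Optimal Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can be made to withhold likely hallucinations by calibrating a certainty score on labeled answers. \fact{} (Nie et al.) does this with one threshold. It keeps the Type I error below $\alpha$ with probability $1-\delta$, and its bound on the excess Type II error contains a term of order $\sqrt{\alpha\log(1/\delta)/n_0}$, where $n_0$ is the number of incorrect calibration answers. We show that single-threshold rules must pay this term, but other distribution-free rules need not. We introduce \hull, which randomizes between two thresholds. It keeps both guarantees of \fact, the second up to constants. Given enough correct calibration answers, it is also optimal on each distribution separately. If the score ranks answers correctly, its excess Type II error is within a factor arbitrarily close to one of that of any distribution-free procedure using $O(1+\log\log n_0/\log(1/\delta))$ times fewer incorrect answers. For an arbitrary score, the same holds against all procedures that are monotone in the score. We prove that the iterated logarithm is necessary. In examples, up to this logarithm, the rate improves from $n_0^{-1/2}$ to $n_0^{-1}$ at a fixed level, and from $\sqrt{\alpha/n_0}$ to $\alpha n_0^{-1/3}$ at small levels.
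\end{abstract}

\section{Introduction}

Large language models (LLMs) sometimes give fluent answers that are false. A common safeguard is to compute a certainty score for each answer and abstain when the score is low. Where mistakes are costly, the user needs a guarantee on the Type I error, the probability that an incorrect answer is accepted. Subject to that guarantee, as few correct answers as possible should be withheld.

\citet{nie} treat this task as Neyman--Pearson (NP) classification. Their method, \fact, thresholds the score at an order statistic of the $n_0$ incorrect calibration answers, as in the NP umbrella algorithm of \citet{tong18}. Their Theorem~1 controls the Type I error for every distribution and sample size. Their Theorem~2 bounds the excess Type II error by a multiple of
\begin{equation}\label{eq:old}
\xi_\alpha\sqrt{\frac{\alpha}{n_0}\log\frac1\delta}
\end{equation}
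plus a term involving the error of the score. Here $\xi_\alpha$ is the likelihood ratio at the optimal threshold. When $(1-\alpha)^{n_0}>\delta$, the method withholds every answer.

To see why one can do better, consider the rule that accepts, with probability $\alpha/u$, each answer whose score lies in the top fraction $u\ge\alpha$ of the scores of incorrect answers. That fraction is estimated with error about $\sqrt{u/n_0}$. The Type I error of the rule is therefore known to within $\alpha/\sqrt{un_0}$, which decreases with $u$. A softer rule needs a smaller safety margin, at the cost of accepting less certain answers. The best compromise depends on the unknown distribution, and we show how to learn it. \textbf{Our contributions are as follows.}

\begin{itemize}
\item We construct \hull, which has finite-sample, distribution-free Type I error control (Theorem~\ref{thm:type1}) and satisfies the Type II error bound of \citet{nie} (Corollary~\ref{cor:old}).
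\item Given enough correct answers, we bound its excess Type II error by $1+\varepsilon$ times an explicit function of the ROC curve, with no assumption on the score (Theorem~\ref{thm:power}). This bound can be polynomially smaller than \eqref{eq:old} (Section~\ref{sec:examples}).
\item We prove a matching lower bound at every distribution (Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}). It applies even to procedures designed for that distribution.
\item We show that the remaining $\log\log n_0$ factor is unavoidable, as is a requirement on the number of correct answers (Theorem~\ref{thm:adapt}).
\end{itemize}

\section{Instance-Optimal Factuality Testing}

\subsection{Problem Formulation}

Let $X=(q,M(q))$ be a question and the answer generated by a model $M$, together with any auxiliary generations used to compute a fixed score $\hat\eta(X)\in\mathbb R$. Let $y=1$ if the answer is correct and $y=0$ otherwise. Write $P_0,P_1$ for the laws of $X$ given $y=0,1$, and put $p_y=\Prob(y=1)\in(0,1)$ and $\eta(x)=\Prob(y=1\mid X=x)$. We condition on the calibration labels throughout. The data are then independent samples $\D_0\sim P_0^{n_0}$ and $\D_1\sim P_1^{n_1}$.

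\textbf{Predictors and procedures.} A predictor is a measurable function $f$ with values in $[0,1]$. It accepts $x$ with probability $f(x)$, using a fresh coin for each answer. With $Pf=\int f\,dP$, its Type I and Type II errors are $\mathcal R_0(f)=P_0f$ and $\mathcal R_1(f)=1-P_1f$. A procedure maps the data and independent randomness to a predictor $\hat f$. Given $\alpha,\delta\in(0,1)$, it is \emph{valid} if
\[
\Prob_\D(P_0\hat f>\alpha)\le\delta\qquad\text{for all }(P_0,P_1).
\]
It is \emph{monotone} if $\hat f$ is always a nondecreasing function of $\hat\eta$. \fact{} is valid and monotone.

For $u\in(0,1)$, choose $\tau_u\in[0,1)$ with $P_0(\eta>\tau_u)\le u\le P_0(\eta\ge\tau_u)$, and let $\xi_u=\frac{\tau_u(1-p_y)}{(1-\tau_u)p_y}$. By the NP lemma, an optimal predictor $f^*_\alpha$ accepts when $\eta>\tau_\alpha$, rejects when $\eta<\tau_\alpha$, and has $P_0f^*_\alpha=\alpha$. The excess Type II error is
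\[
\ex(f)=\mathcal R_1(f)-\mathcal R_1(f^*_\alpha).
\]
Where $\epsilon_\eta$ appears, we assume, as \citet{nie} do, that $\|H\circ\hat\eta-\eta\|_\infty\le\epsilon_\eta$ for some nondecreasing $H$.

\textbf{ROC curves.} To break ties, attach an independent $V\sim\mathrm{Unif}[0,1]$ to every observation. A function of $(X,V)$ defines a predictor by averaging over $V$. Given a score $s$, rank observations lexicographically by $(s(X),V)$ and put
\[
U(x,v)=P_0(s(X)>s(x))+(1-v)P_0(s(X)=s(x)).
\]
Under $P_0$, $U$ is uniform on $[0,1]$. Let $\phi_u=\I(U\le u)$ for $0<u\le1$, and let $\phi_0=0$. The ROC curve of $s$ is $\beta_s(u)=P_1\phi_u$. Unless stated otherwise, $U$ and $\phi_u$ refer to $s=\hat\eta$. We write $\beta=\beta_{\hat\eta}$ and $\beta^*=\beta_\eta$. The NP lemma gives $\beta^*(\alpha)=P_1f^*_\alpha$ and $\beta_s\le\beta^*$ for every $s$. It also gives $\beta=\beta^*$ when $\epsilon_\eta=0$.

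\subsection{Finite-sample and Distribution-free Type I Error Control}

For $r>0$, define a safety margin and a cost by
\[
w_r(u)=\begin{cases}\sqrt{ru(1-u)}+r,&0<u<1,\\0,&u\in\{0,1\},\end{cases}
\qquad b_r(u)=u+w_r(u).
\]
The two constant rules need no margin, because their Type I errors are known.

Fix tuning parameters $\varepsilon\in(0,1)$ and $\kappa\in(0,1]$. If $n_0=0$, \hull{} returns the constant $\alpha$. Otherwise set
\begin{gather*}
\theta=\frac{\varepsilon}{70},\qquad m=\Big\lfloor\frac{n_1}2\Big\rfloor,\qquad N=1+\Big\lceil\frac{\log_2n_0}2\Big\rceil,\qquad L=\log\frac{14}\delta,\qquad\Lambda=L+\log N,\\
\rho=\frac{\Lambda}{\kappa\theta^2n_0},\qquad\Delta=\sqrt{\frac{\alpha L}{\kappa\theta^2n_0}},\qquad\lambda_0=\frac{\theta\Delta}\alpha .
\end{gather*}
Denote the observations in $\D_1$, with their tie-breakers, by $X_1,\dots,X_{n_1}$.

\textbf{Candidate thresholds.} For $1\le j\le n_0$, let $\hat\phi_j$ accept the observations that rank above the $j$th highest element of $\D_0$. Let $\hat\phi_0=0$ and $\hat\phi_{n_0+1}=1$, and put $t_j=j/(n_0+1)$.

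\textbf{Mixture selection.} A mixture $g=\sum_{j=0}^{n_0+1}\mu_j\hat\phi_j$, with $\mu$ a probability vector, is \emph{feasible} if $\sum_j\mu_jb_\rho(t_j)\le\alpha$. Let
\begin{equation}\label{eq:lp}
\hat g\in\operatorname*{arg\,max}_{g\text{ feasible}}\ \sum_{i=1}^mg(X_i).
\end{equation}
This linear program has two constraints besides $\mu\ge0$, so we may take a solution with at most two nonzero weights. Then $\hat g$ accepts above one threshold, rejects below another, and accepts with a constant probability between them.

\textbf{Comparison with one threshold.} If $\Delta\ge\alpha/2$, return $\hat f_\alpha=\hat g$. Otherwise put $k=\lceil n_0(\alpha-3\Delta/2)\rceil$ and return
\begin{equation}\label{eq:check}
\hat f_\alpha=\begin{cases}\hat g,&\Gamma\ge e^L,\\\hat\phi_k,&\Gamma<e^L,\end{cases}
\qquad\text{where}\quad\Gamma=\prod_{i=m+1}^{2m}\Big(1+\lambda_0(\hat g-\hat\phi_k)(X_i)\Big).
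\end{equation}
This step protects against a poor mixture when correct answers are scarce.

\begin{Theorem}\label{thm:type1}
For all sample sizes, all scores and all $(P_0,P_1)$, \hull{} satisfies $\Prob_\D(P_0\hat f_\alpha\le\alpha)\ge1-\delta$.
\end{Theorem}

All proofs are in Appendix~\ref{sec:proof}.

\subsection{Type II Error Control}

Move each point $(u,\bar\beta(u))$ of an ROC curve $\bar\beta$ to the right by $w_r(u)$, and take the nondecreasing concave hull. Its height at $a\ge0$ is
\[
\Pi_{\bar\beta}(a;r)=\sup\Big\{\int\bar\beta\,d\mu:\ \int b_r\,d\mu\le a\Big\},
\]
where $\mu$ ranges over finitely supported probability measures on $[0,1]$. Our benchmarks are
\[
\cE(r)=\beta^*(\alpha)-\Pi_\beta(\alpha;r),\qquad\cE^*(r)=\beta^*(\alpha)-\Pi_{\beta^*}(\alpha;r).
\]
Both are nondecreasing in $r$. They satisfy $0\le\cE^*\le\cE$, and they coincide when $\epsilon_\eta=0$.

\begin{Theorem}\label{thm:power}
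Let $n_0\ge1$ and $\alpha'=\max\{\alpha-2\Delta,0\}$. For every score and every $(P_0,P_1)$, the following statements hold together with probability at least $1-2\delta$.
\begin{enumerate}
\item[(a)] $\ex(\hat f_\alpha)\le\beta^*(\alpha)-\beta(\alpha')$.
\item[(b)] If $\xi_\alpha m\ge\kappa n_0$, then
\[
\ex(\hat f_\alpha)\le(1+\varepsilon)\,\cE(4\rho).
\]
\end{enumerate}
\end{Theorem}

Under i.i.d.\ sampling, $\xi_\alpha m/n_0$ converges to $\tau_\alpha/(2(1-\tau_\alpha))$. The condition in (b) thus asks, roughly, that a borderline answer have odds at least $2\kappa$ of being correct. Part (a) needs no such condition, and it yields the earlier bound.

\begin{Corollary}\label{cor:old}
Suppose $\alpha'>0$. Put $\bar\epsilon=\tau_{\alpha'}-\tau_\alpha+2\epsilon_\eta$ and $G_\alpha(t)=P_0(|\eta-\tau_\alpha|\le t)$. If $\tau_\alpha+\bar\epsilon<1$, then on the event of Theorem~\ref{thm:power},
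\[
\ex(\hat f_\alpha)\le2\xi_\alpha\Delta+\frac{(1-p_y)\bar\epsilon}{p_y(1-\tau_\alpha-\bar\epsilon)^2}\,G_\alpha(\bar\epsilon).
\]
\end{Corollary}

For fixed $\varepsilon,\kappa$ and $\delta\le1/2$, we have $\Delta\asymp\sqrt{\alpha\log(1/\delta)/n_0}$. Corollary~\ref{cor:old} is therefore the bound in Theorem~2 of \citet{nie}, up to its unspecified constants. The improvement lies in part (b).

\subsection{Optimality of the Type II Error}

The next theorem holds at each fixed $(P_0,P_1)$. The procedure may depend on that pair, provided it remains valid for all pairs.

\begin{Theorem}\label{thm:lower}
Let $\delta\le1/10$, $\varepsilon\in(0,1)$, $n_0\ge\log(1/\delta)$ and $r=\varepsilon^2\log(1/\delta)/(780n_0)$. For every $n_1$, every valid procedure $\hat f$ and every $(P_0,P_1)$, each of the following holds with probability greater than $2\delta$.
\begin{enumerate}
\item[(a)] $\ex(\hat f)\ge(1-\varepsilon)\cE^*(r)$.
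\item[(b)] If the procedure is monotone, then $\ex(\hat f)\ge(1-\varepsilon)\cE(r)$.
\item[(c)] If the procedure always returns a rule $\I(\hat\eta>t)$, $\hat\eta(X)$ is continuous under $P_0$, and $\alpha\le1/2$, then
\[
\ex(\hat f)\ge\frac{\xi_\alpha}{13}\min\Big\{\alpha,\sqrt{\frac\alpha{n_0}\log\frac1\delta}\Big\}.
\]
\end{enumerate}
\end{Theorem}

By (c), neither a sharper analysis of \fact{} nor a better choice of its threshold can remove the term \eqref{eq:old}. Parts (a) and (b) match Theorem~\ref{thm:power}(b) in the following sense.

\begin{Corollary}\label{cor:opt}
There is a universal constant $c>0$ with the following property. Let $\delta\le1/10$, fix $(P_0,P_1)$ with $\xi_\alpha m\ge\kappa n_0$, and let $n'$ be an integer with
\[
\log\frac1\delta\le n'\le c\,\kappa\varepsilon^4\,\frac{\log(1/\delta)}\Lambda\,n_0 .
\]
Suppose a valid procedure uses $n'$ incorrect answers and any number of correct ones, and at $(P_0,P_1)$ has excess Type II error at most $e$ with probability at least $1-2\delta$. Suppose also that $\epsilon_\eta=0$ or that this procedure is monotone. Then, with probability at least $1-2\delta$, \hull{} satisfies
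\[
\ex(\hat f_\alpha)\le\frac{1+\varepsilon}{1-\varepsilon}\,e .
\]
\end{Corollary}

The sample overhead $\Lambda/\log(1/\delta)$ is $O(1+\log\log n_0/\log(1/\delta))$. The iterated logarithm and the need for correct answers both come from not knowing the ROC curve.

\begin{Theorem}\label{thm:adapt}
Let $\alpha\in(0,1)$, $\delta\le1/10$, $C\ge1$, $r>0$ and $n_1\ge1$. Take $X\in[0,1]$ and $\hat\eta(x)=-x$. Suppose a valid procedure has $\ex(\hat f)\le C\cE(r)$ with probability at least $1-2\delta$ whenever $dP_1/dP_0$ is nonincreasing with values in $[1/2,2]$. Then, for $n_0$ larger than a universal constant,
\[
r\ge\frac c{C^2}\max\Big\{\frac{\log\log n_0}{n_0},\ \frac1{n_1}\Big\},
\]
where $c>0$ is universal.
\end{Theorem}

\section{Extension of \hull{} to Covariate Shifts}

Suppose the labeled data are i.i.d.\ from a source law $\tilde P$ with the same conditional law of $y$ given $X$ as the target $P$. Suppose also that $dP_X/d\tilde P_X$ is proportional to a known function $\omega$, with a known bound $\omega\le\bar\omega$. Following \citet{park} and \citet{nie}, retain each observation independently with probability $\omega(X)/\bar\omega$. We do this for both classes and run \hull{} on what remains.

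\begin{Corollary}\label{cor:shift}
Conditionally on the retained indices and their labels, Theorems~\ref{thm:type1} and~\ref{thm:power} hold for the target errors, with $n_0,n_1$ the retained class sizes.
\end{Corollary}

We make no claim of optimality under shift, since rejection sampling can discard useful data; see \citet{pour}.

\section{Examples}\label{sec:examples}

We evaluate the benchmark in two settings. In the first, the model either knows the answer or guesses, as in an idealized multiple-choice task. In the second, even its most certain answers are sometimes wrong.

\begin{Proposition}\label{prop:ex}
(a) Suppose $\eta$ takes only the values $\tau\in(0,1)$ and $1$, and $\epsilon_\eta=0$. Then $\cE(r)\le\xi_\alpha r$ for $r<\alpha$.

(b) Suppose $\eta\le\tau_0<1$ and $\tau_0-\tau_u\le c_2u^\gamma$ for all $u\in(0,1)$, where $\gamma>0$. If $\alpha\le r^{1/(2\gamma+1)}\le1/2$, then
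\[
\cE(r)\lesssim\alpha\big(r^{\gamma/(2\gamma+1)}+\epsilon_\eta\big).
\]
If also $\tau_0-\tau_u\ge c_1u^\gamma$ for all $u$, with $c_1>0$, and $\alpha/r^{1/(2\gamma+1)}$ is below a sufficiently small constant, then $\cE^*(r)\gtrsim\alpha r^{\gamma/(2\gamma+1)}$. The constants depend only on $\tau_0,p_y,c_1,c_2,\gamma$.
\end{Proposition}

Table~\ref{tab} combines this with Theorems~\ref{thm:power}(b) and~\ref{thm:lower}(c). In its last row, \fact{} accepts nothing, while \hull{} attains a fraction $1-o(1)$ of the optimal power.

\begin{table}[h]
\centering
\caption{Excess Type II error, omitting powers of $\log\log n_0$. The score is continuous with $\epsilon_\eta=0$; $\varepsilon$, $\kappa$ and $\delta\le1/10$ are fixed; and $\xi_\alpha m\ge\kappa n_0$.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Setting&Level&Any valid single threshold&\hull\\
\midrule
(a)&fixed $\alpha\le1/2$&$\gtrsim n_0^{-1/2}$&$\lesssim n_0^{-1}$\\
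(b), $\gamma=1$&$n_0^{-1}\le\alpha\le n_0^{-1/3}$&$\gtrsim\sqrt{\alpha/n_0}$&$\lesssim\alpha n_0^{-1/3}$\\
(b), $\gamma=1$&$\alpha\le n_0^{-1}$&$\gtrsim\alpha$&$\lesssim\alpha n_0^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Neyman--Pearson classification.} The closest works are \citet{nie}, whose setting we use, and \citet{tong18}. \citet{tong13} and \citet{zhao} bound the excess Type II error of plug-in thresholds under margin and detection conditions. \citet{tong20} address the minimum sample size of the umbrella algorithm through a parametric model. \citet{scott} and \citet{rigollet} study empirical risk minimization; the latter optimize over convex combinations under a tightened constraint, with a surrogate loss. \citet{kalan} characterize minimax rates over VC classes when $P_0$ is known or the level may be slightly exceeded. Our results concern the cost of never exceeding the level, with probability $1-\delta$, at a given distribution. They apply to any NP problem with a fixed score.

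\textbf{Randomized and robust tests.} Mixing two classifiers to reach the ROC convex hull is well established \citep{provost}. There it fills gaps or repairs a nonconcave curve. Here it helps even when the curve is concave, because the shifted curve need not be. Tests that randomize on a middle region also arise in robust testing with known nominal distributions \citep{levy}, a subject going back to \citet{huber}. \citet{rava} calibrate two thresholds for a different purpose: they leave the middle region unclassified and control two selective errors.

\textbf{Local optimality and concentration.} Lower bounds through a Hellinger modulus go back to \citet{donoho}. Benchmarks at a single instance for uniformly valid procedures appear in \citet{cai}. An iterated-logarithm price of adaptation was found by \citet{spokoiny} in nonparametric testing, and our proof of Theorem~\ref{thm:adapt} uses the same kind of mixture over scales. Our confidence band combines linear boundaries as in \citet{howard}; \citet{dumbgen} give sharper bands. The statistic $\Gamma$ is a betting statistic \citep{waudby}. The steps we believe to be new are Lemma~\ref{lem:relative}, which bounds the selection noise by a small multiple of the excess error itself, and Lemma~\ref{lem:lf}, which turns the hull into a least favorable null distribution.

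\section{Conclusion: Summary and Limitations}

\textbf{Summary.} The power lost to a distribution-free Type I error guarantee is described, at each distribution, by the concave hull of a shifted ROC curve. One threshold can fall polynomially short of this benchmark. Two data-driven thresholds attain it, up to constants and a necessary iterated logarithm in the sample size.

\textbf{Limitations.} Our constants are large and were chosen to simplify the proofs. We report no experiments and do not claim that \hull{} with these constants outperforms \fact{} at small sample sizes. The improved bound requires $\xi_\alpha m\ge\kappa n_0$. If the score misranks answers, optimality is proved only among monotone procedures. Finally, the predictor is randomized, so two identical answers may be treated differently.

\appendix
\section{Derivations and Proofs}\label{sec:proof}

Write $\xi=\xi_\alpha$, and let $p_0,p_1$ be the densities of $P_0,P_1$ with respect to $\nu=P_0+P_1$. Since $p_1-\xi p_0$ has the sign of $\eta-\tau_\alpha$, every predictor satisfies the usual NP decomposition
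\begin{equation}\label{eq:dec}
\ex(f)=D(f)+\xi(\alpha-P_0f),\qquad D(f)=\int\big[(p_1-\xi p_0)_+(1-f)+(\xi p_0-p_1)_+f\big]\,d\nu .
\end{equation}
The functional $D$ is affine and nonnegative. Split $P_1=A+B$, where $A$ has density $\min(p_1,\xi p_0)$ and $B$ has density $(p_1-\xi p_0)_+$. Then
\begin{equation}\label{eq:AB}
Af\le\xi P_0f,\qquad B(1-f)\le D(f).
\end{equation}

\subsection{Type I Error}

\begin{Lemma}\label{lem:line}
Let $\hat P$ be the empirical law of $n$ i.i.d.\ copies of an extended real random variable $W$ with law $P$. Let $\lambda\in(0,1]$ and $x>0$. With probability at least $1-4e^{-x}$, every set $S$ of the form $\{W\le t\}$ or $\{W<t\}$ satisfies
\[
|\hat P(S)-P(S)|\le\lambda P(S)+\frac x{\lambda n}.
\]
\end{Lemma}

\begin{proof}
By the quantile transform and monotone limits, it suffices to treat uniform variables $W_1,W_2,\dots$ and the sets $\{W\le t\}$. Let $N_j(t)=\#\{i\le j:W_i\le t\}$, and let $J\sim\mathrm{Poisson}(n)$ be independent. Then $N_J$ is a Poisson process of rate $n$. Since $e^z-1-z\le z^2$ for $|z|\le1$, the processes $\exp\{\pm\lambda(N_J(t)-nt)-\lambda^2nt\}$ are nonnegative supermartingales starting at one. By the maximal inequality, each of the events
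\[
\{\exists t:\ \pm(N_J(t)-nt)>\lambda nt+x/\lambda\}
\]
has probability at most $e^{-x}$. If the upper crossing occurs for $N_n$ and $J\ge n$, it occurs for $N_J$. The same holds for the lower crossing when $J\le n$. Both $\Prob(J\ge n)$ and $\Prob(J\le n)$ are at least $1/2$, because a Poisson law with integer mean $n$ has median $n$ \citep{choi}. Each crossing for $N_n$ therefore has probability at most $2e^{-x}$.
\end{proof}

Let $\mathcal G=\{2^{-i}:0\le i<N\}$ and $a=\theta^2\rho=\Lambda/(\kappa n_0)\ge1/n_0$. For $p\in[0,1]$,
\begin{equation}\label{eq:grid}
\min_{\lambda\in\mathcal G}(\lambda p+a/\lambda)\le3\sqrt{ap}+a .
\end{equation}
Indeed, take $\lambda=1$ if $p\le a$, and otherwise take $\lambda\in\mathcal G\cap[\sqrt{a/p},2\sqrt{a/p}]$. Next, suppose a signed measure $Y$ satisfies
\begin{equation}\label{eq:tails}
|Y\phi_u|\le3\sqrt{au}+a,\qquad|Y(1-\phi_u)|\le3\sqrt{a(1-u)}+a\qquad(0\le u\le1).
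\end{equation}
Since $Y\phi_u-uY1=(1-u)Y\phi_u-uY(1-\phi_u)$ and $3\sqrt2\le5$, it follows that
\begin{equation}\label{eq:bridge}
|Y\phi_u-uY1|\le5\theta\sqrt{\rho u(1-u)}+\theta^2\rho .
\end{equation}

Let $U_1<\dots<U_{n_0}$ be the ordered values of $U$ on $\D_0$, and set $U_0=0$ and $U_{n_0+1}=1$. For $1\le j\le n_0$, the rules $\hat\phi_j$ and $\phi_{U_j}$ differ only on $\{U=U_j\}$. As $U_j$ has a continuous law, this set is almost surely null for $P_0$ and $P_1$ and contains no point of $\D_1$. We therefore identify $\hat\phi_j$ with $\phi_{U_j}$ for all $j$. For $u\in[0,1]$, let $j(u)=\min\{j\ge0:U_j\ge u\}$.

\begin{Lemma}\label{lem:band}
On an event $E_0$ of probability at least $1-12e^{-L}$, the following hold.
\begin{enumerate}
\item[(i)] $b_\rho(t_j)\ge U_j+\frac12w_\rho(U_j)$ for $0\le j\le n_0+1$.
\item[(ii)] $b_\rho(t_{j(u)})\le b_{4\rho}(u)$ for $0\le u\le1$.
\item[(iii)] If $\Delta<\alpha/2$, then $\alpha-2\Delta\le U_k\le\alpha-\Delta$.
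\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\hat F$ be the empirical distribution function of $U$ on $\D_0$, and write $w=w_\rho$. Apply Lemma~\ref{lem:line} to $U$ and $-U$, with $x=\Lambda$ and every $\lambda\in\mathcal G$. The total failure probability is at most $8Ne^{-\Lambda}=8e^{-L}$. Otherwise, by \eqref{eq:grid}, the centered empirical measure satisfies \eqref{eq:tails}, so $|\hat F(u)-u|$ is at most the right side of \eqref{eq:bridge}.

Fix $u\in(0,1)$ and $j=j(u)$. Both $\hat F(u)$ and $t_j$ lie in $[(j-1)/n_0,j/n_0]$, and $1/n_0\le\theta^2\rho$. Hence
\[
|t_j-u|\le5\theta w(u)\le w(u)/9 .
\]
If $j\le n_0$, then $|w(t_j)-w(u)|\le\sqrt{\rho|t_j-u|}\le w(u)/3$, because $\rho\le w(u)$. Thus
\[
u+\tfrac59w(u)\le b_\rho(t_j)\le u+\tfrac{13}9w(u)\le b_{4\rho}(u).
\]
The upper bound also holds for $j=n_0+1$, since $w(1)=0$. This gives (ii), and taking $u=U_j$ gives (i). The endpoint cases are equalities.

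For (iii), apply Lemma~\ref{lem:line} with $\lambda=\lambda_0$ and $x=L$, at a further failure probability of $4e^{-L}$. Since $L/(\kappa n_0)=\lambda_0\theta\Delta$, we get $|\hat F(u)-u|\le2\theta\Delta<\Delta/2$ for $u\le\alpha$. So $\hat F(\alpha-2\Delta)<\alpha-3\Delta/2<\hat F(\alpha-\Delta)$. As $n_0\hat F$ is integer valued, $n_0\hat F(\alpha-2\Delta)<k\le n_0\hat F(\alpha-\Delta)$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type1}]
The case $n_0=0$ is immediate. Otherwise, on $E_0$, part (i) shows that every feasible $g$ satisfies
\begin{equation}\label{eq:slack}
\alpha-P_0g=\alpha-\sum_j\mu_jU_j\ge\frac12\sum_j\mu_jw_\rho(U_j)\ge0 .
\end{equation}
Part (iii) gives $P_0\hat\phi_k\le\alpha$ whenever $\hat\phi_k$ can be returned. Finally, $12e^{-L}<\delta$.
\end{proof}

\subsection{Type II Error}

Let $Z$ be the empirical law of $X_1,\dots,X_m$ minus $P_1$. The quantity $Zg$ can be much larger than $\ex(g)$. The next lemma shows that most of it is common to all feasible mixtures, and so does not affect the selection.

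\begin{Lemma}\label{lem:relative}
Suppose $\xi m\ge\kappa n_0$ and $\rho\le1$. There are an event $E_1$ of probability at least $1-12e^{-L}$ and a random variable $\zeta$ such that, on $E_0\cap E_1$, every feasible $g$ satisfies
\[
|Zg+(1-\alpha)\zeta|\le14\theta\ex(g).
\]
\end{Lemma}

\begin{proof}
1) Independently mark each $X_i$, $i\le m$, as type $A$ with probability $(dA/dP_1)(X_i)$, and as type $B$ otherwise. Put $Z_Af=m^{-1}\sum_{i\text{ of type }A}f(X_i)-Af$, and define $Z_B$ likewise. Then $Z=Z_A+Z_B$. The hypothesis gives $\Lambda/m\le\xi a$.

Apply Lemma~\ref{lem:line} to the two variables that equal $\pm U$ on type $A$ and $+\infty$ on type $B$, with $x=\Lambda$ and every $\lambda\in\mathcal G$. By \eqref{eq:AB} and \eqref{eq:grid}, $Y=Z_A/\xi$ then satisfies \eqref{eq:tails}. Apply the lemma also to the variable that equals $-U$ on type $B$ and $+\infty$ on type $A$, with $x=\Lambda$ and $\lambda=\theta$. By \eqref{eq:AB}, this gives
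\begin{equation}\label{eq:ZB}
|Z_B(1-\phi_u)|\le\theta D(\phi_u)+\theta\xi\rho\qquad(0\le u\le1).
\end{equation}
Let $E_1$ be the event that all these bounds hold. It fails with probability at most $(8N+4)e^{-\Lambda}\le12e^{-L}$.

2) Put $z=Z_A1=-Z_B1$, and let $\zeta$ be the point of $[-\theta D(\phi_0),\theta D(\phi_0)]$ nearest to $z$. Taking $u=0$ in \eqref{eq:ZB} and in \eqref{eq:tails} gives
\[
|z-\zeta|\le\theta\xi\rho,\qquad|\zeta|\le|z|\le\xi(3\theta\sqrt\rho+\theta^2\rho)\le4\theta\xi .
\]
We have the identity
\[
Z\phi_u+(1-u)z=(Z_A\phi_u-uz)-Z_B(1-\phi_u).
\]
For $0<u<1$, combining it with \eqref{eq:bridge}, \eqref{eq:ZB} and the bound on $|z-\zeta|$ yields
\begin{equation}\label{eq:elem}
|Z\phi_u+(1-u)\zeta|\le\theta D(\phi_u)+5\theta\xi w_\rho(u).
\end{equation}
This also holds at the endpoints, where $w_\rho$ vanishes. At $u=0$ it follows from the definition of $\zeta$, and at $u=1$ its left side is zero.

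3) Let $g=\sum_j\mu_j\phi_{U_j}$ be feasible, and put $\sigma=\alpha-P_0g$. Averaging \eqref{eq:elem} and using \eqref{eq:slack} gives
\[
|Zg+(1-P_0g)\zeta|\le\theta D(g)+10\theta\xi\sigma .
\]
Replacing $P_0g$ by $\alpha$ on the left costs at most $|\zeta|\sigma\le4\theta\xi\sigma$. The claim follows from $\ex(g)=D(g)+\xi\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
1) We first specify the event. If $\Delta<\alpha/2$, condition on $\D_0$ and $X_1,\dots,X_m$, and put $h=\hat g-\hat\phi_k$. Then $|\lambda_0h|\le\theta/2$, and $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$. By Markov's inequality for $\Gamma$ and for $\Gamma^{-1}$, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bet}
\Gamma<e^L(1+\lambda_0P_1h)^m,\qquad\Gamma^{-1}\le e^L\exp\{-m\lambda_0(P_1h-2\lambda_0P_1h^2)\}.
\end{equation}
We work on $E_0$, on \eqref{eq:bet} when $\Delta<\alpha/2$, and on $E_1$ when Lemma~\ref{lem:relative} applies. The total failure probability is at most $26e^{-L}<2\delta$.

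2) We prove (a). If $\Delta\ge\alpha/2$, then $\beta(\alpha')=0$ and the claim is trivial. Otherwise, by the first inequality in \eqref{eq:bet}, $\hat g$ is returned only when $P_1h>0$. In either case of \eqref{eq:check}, therefore, $P_1\hat f_\alpha\ge\beta(U_k)\ge\beta(\alpha')$.

3) From now on assume $\xi m\ge\kappa n_0$. We show that
\begin{equation}\label{eq:ghat}
\ex(\hat g)\le\frac{1+14\theta}{1-14\theta}\,\cE(4\rho).
\end{equation}
If $\rho>1$, then $b_{4\rho}\ge b_\rho>1$ on $(0,1)$. The constant $\alpha$ is then the only solution of \eqref{eq:lp}, and $\Pi_\beta(\alpha;4\rho)=\alpha$, so \eqref{eq:ghat} holds. If $\rho\le1$, the optimality of $\hat g$ and Lemma~\ref{lem:relative} give, for every feasible $g$,
\[
\ex(\hat g)-\ex(g)=P_1(g-\hat g)\le Z\hat g-Zg\le14\theta\big(\ex(\hat g)+\ex(g)\big).
\]
Take any finitely supported probability measure $\mu$ with $\int b_{4\rho}\,d\mu\le\alpha$. By Lemma~\ref{lem:band}(ii), the mixture $g=\int\hat\phi_{j(u)}\,d\mu(u)$ is feasible. Since $U_{j(u)}\ge u$, it has $P_1g\ge\int\beta\,d\mu$. Taking the supremum over $\mu$ proves \eqref{eq:ghat}.

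4) If $\hat g$ is returned, \eqref{eq:ghat} gives (b). Suppose $\hat\phi_k$ is returned. Then $\Gamma<e^L$, so the second inequality in \eqref{eq:bet} gives
\[
P_1h\le2\lambda_0P_1h^2+\frac{2L}{m\lambda_0}\le2\lambda_0P_1h^2+2\theta\xi\Delta .
\]
Both $\hat g+\hat\phi_k$ and $2-\hat g-\hat\phi_k$ dominate $h^2$, so \eqref{eq:AB} yields $P_1h^2\le2\xi\alpha+D(\hat g)+D(\hat\phi_k)$. Moreover, $\lambda_0\alpha=\theta\Delta$ and $2\lambda_0\le\theta$. By \eqref{eq:dec} and Lemma~\ref{lem:band}, $\ex(\hat g)\ge D(\hat g)$ and $\ex(\hat\phi_k)\ge D(\hat\phi_k)+\xi\Delta$. Hence
\[
\ex(\hat\phi_k)-\ex(\hat g)=P_1h\le6\theta\xi\Delta+\theta D(\hat\phi_k)+\theta D(\hat g)\le6\theta\ex(\hat\phi_k)+\theta\ex(\hat g).
\]
Together with \eqref{eq:ghat}, this proves (b), because
\[
\frac{(1+\theta)(1+14\theta)}{(1-6\theta)(1-14\theta)}\le\frac1{1-35\theta}=\frac1{1-\varepsilon/2}\le1+\varepsilon.\qedhere
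\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
We adapt the deterministic part of the argument of \citet{nie}. If $\hat\eta(x')\ge\hat\eta(x)$, then $\eta(x')\ge\eta(x)-2\epsilon_\eta$. By the definitions of $U$ and $\tau_u$, for $u\in(0,1)$ this gives
\begin{equation}\label{eq:rank}
\eta>\tau_u+2\epsilon_\eta\ \Rightarrow\ U\le u,\qquad\eta<\tau_u-2\epsilon_\eta\ \Rightarrow\ U\ge u .
\end{equation}
Use the first implication with $u=\alpha'$ and the second with $u=\alpha$. They show that the integrand of $D(\phi_{\alpha'})$ vanishes unless $|\eta-\tau_\alpha|\le\bar\epsilon$. On that set,
\[
\Big|\frac{p_1}{p_0}-\xi\Big|=\frac{(1-p_y)|\eta-\tau_\alpha|}{p_y(1-\eta)(1-\tau_\alpha)}\le\frac{(1-p_y)\bar\epsilon}{p_y(1-\tau_\alpha-\bar\epsilon)^2}.
\]
Now apply Theorem~\ref{thm:power}(a), noting that $\beta^*(\alpha)-\beta(\alpha')=2\xi\Delta+D(\phi_{\alpha'})$.
\end{proof}

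\subsection{Lower Bounds}

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

\begin{Lemma}\label{lem:lf}
Let $\bar\beta\in\{\beta,\beta^*\}$, $r\in(0,1/3]$ and $\varepsilon\in(0,1)$. There is a nondecreasing affine function $\ell$, with
\[
\ell(\alpha)=(1-\varepsilon)\Pi_{\bar\beta}(\alpha;r)+\varepsilon\beta^*(\alpha),
\]
that has the following property. For every score $s$ with $\beta_s\le\bar\beta$, there is a law $Q\ll\nu$ such that $d_H^2(P_0,Q)\le78r/\varepsilon^2$ and $P_1f\le\ell(Qf)$ for every predictor $f$ that is a nondecreasing function of $s$.
\end{Lemma}

\begin{proof}
1) We construct $\ell$. Write $w=w_r$. The function $\Pi_{\bar\beta}(\cdot\,;r)$ is finite, concave and nondecreasing on $[0,\infty)$, so it has a supergradient $k_1\ge0$ at $\alpha$. Put
\[
\ell_1(t)=\Pi_{\bar\beta}(\alpha;r)+k_1(t-\alpha),\qquad\ell_2(t)=\beta^*(\alpha)+\xi(t-\alpha).
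\]
Taking point masses in the definition of $\Pi_{\bar\beta}$, and using $D\ge0$ in \eqref{eq:dec}, we get
\begin{equation}\label{eq:lines}
\bar\beta(u)\le\ell_1(u)+k_1w(u),\qquad\bar\beta(u)\le\ell_2(u)\qquad(0\le u\le1).
\end{equation}
Let $\ell=(1-\varepsilon)\ell_1+\varepsilon\ell_2$ and $d=\ell_2-\ell_1$. The slope of $\ell$ is at least $(1-\varepsilon)k_1$. By \eqref{eq:lines}, $\ell(0)\ge0$ and $\ell(1)\ge1$. Since $b_r(r)\le3r$, \eqref{eq:lines} also gives $\bar\beta(r)\le\ell(3r)$.

2) We find a distribution function $F$ on $[0,1]$ with
\begin{equation}\label{eq:dom}
\bar\beta(u)\le\ell(F(u))\qquad(r\le u\le1).
\end{equation}
Let $J=\{u\in[r,1-r]:k_1w(u)\ge\varepsilon d(u)\}$, a compact set. Put $x_1=\min J$ and $x_2=\max J$, or $x_1=x_2=1/2$ if $J$ is empty, and put $x_3=1-r$. Define
\[
T_i(u)=\frac{w(x_i)}\varepsilon\min\Big\{\frac u{x_i},\frac{1-u}{1-x_i}\Big\},\qquad T=T_1+T_2+T_3,\qquad F(u)=\min\{1,u+T(u)\}.
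\]
The function $F$ is concave and piecewise linear, with $F(0)=0$ and maximum $F(1)=1$. It is therefore a distribution function with a density $F'$. Since $\bar\beta\le1\le\ell(1)$, for \eqref{eq:dom} it suffices to show that $\bar\beta(u)\le\ell(u+T(u))$. There are three cases.
\begin{itemize}
\item If $u\in[r,1-r]\setminus J$, then $\bar\beta(u)\le\ell_1(u)+\varepsilon d(u)=\ell(u)$.
\item Suppose $u\in J$. The concave function $k_1T-d$ is nonnegative at $x_1$ and $x_2$, hence at $u$. So $\bar\beta(u)\le\ell_2(u)=\ell(u)+(1-\varepsilon)d(u)\le\ell(u+T(u))$.
\item If $u\ge1-r$, then $T_3(u)\ge1-u$, so $u+T(u)\ge1$.
\end{itemize}

3) We bound the distance from $F$ to the uniform law. Let $\Psi(t)=t^2$ for $|t|\le1$ and $\Psi(t)=2|t|-1$ otherwise. This function is convex and satisfies $\Psi(t)\le\min(t^2,2|t|)$. It also satisfies $\Psi(ct)\le c^2\Psi(t)$ for $c\ge1$, and $(\sqrt{1+t}-1)^2\le\Psi(t)$ for $t\ge-1$.

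Let $u_0<1$ be the first point where $F=1$. Before $u_0$, we have $F'-1=T'$. After $u_0$, we have $F'-1=-1$, which is the average of $T'$ over $[u_0,1]$. Jensen's inequality gives
\[
\int_0^1(\sqrt{F'}-1)^2\le\int_0^1\Psi(F'-1)\le\int_0^1\Psi(T')\le\frac3{\varepsilon^2}\sum_{i=1}^3\int_0^1\Psi(\varepsilon T_i').
\]
Each $T_i$ has two linear pieces. For a piece of length $l\in\{x_i,1-x_i\}$, we have $w(x_i)\le\sqrt{rl}+r$. The integral of $\Psi(\varepsilon T_i')$ over it is at most $\min\{w(x_i)^2/l,\,2w(x_i)\}\le4r$, using the first term if $l\ge r$ and the second otherwise. There are six pieces, so the display is at most $72r/\varepsilon^2$.

4) We construct $Q$. Let $U$ now be defined from the score $s$. On the space of pairs $(X,V)$, put
\[
Q=(1-3r)\,F'(U)\,P_0+3r\,P_1(\,\cdot\mid U\le r).
\]
If $\beta_s(r)=0$, use $P_0(\,\cdot\mid U\le r)$ in the second term instead. By convexity of $d_H^2$, we have $d_H^2(P_0,Q)\le72r/\varepsilon^2+6r\le78r/\varepsilon^2$.

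Let $S$ be a set of the form $\{s>t\}$ or $\{s\ge t\}$, with $t\in[-\infty,\infty]$, and let $u=P_0(S)$. Then $\{U<u\}\subseteq S\subseteq\{U\le u\}$. If $u>r$, then $Q(S)=(1-3r)F(u)+3r\ge F(u)$, and \eqref{eq:dom} gives $P_1(S)\le\bar\beta(u)\le\ell(Q(S))$. If $u\le r$, write $P_1(S)=\pi\beta_s(r)$ with $\pi\in[0,1]$, taking $\pi=0$ when $\beta_s(r)=0$. Then $Q(S)\ge3r\pi$, and
\[
P_1(S)\le\pi\ell(3r)+(1-\pi)\ell(0)=\ell(3r\pi)\le\ell(Q(S)).
\]
For $f$ nondecreasing in $s$, integrating over $S=\{f>t\}$, $0<t<1$, gives $P_1f\le\ell(Qf)$. Finally, replace $Q$ by its $X$-marginal. This preserves $Qf$ and does not increase $d_H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
1) Let $Q$ be any law with $d_H^2(P_0,Q)\le\log(1/\delta)/(10n_0)$; this bound is at most $1/10$. The Hellinger affinity between the laws of the data under $(P_0,P_1)$ and under $(Q,P_1)$ is
\[
(1-d_H^2/2)^{n_0}\ge e^{-n_0d_H^2}\ge\delta^{1/10}.
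\]
By validity, the event $\{Q\hat f>\alpha\}$ has probability at most $\delta$ under $(Q,P_1)$. Split the affinity over this event and its complement, and apply the Cauchy--Schwarz inequality to each part. Under $(P_0,P_1)$, we obtain
\begin{equation}\label{eq:change}
\Prob(Q\hat f\le\alpha)\ge(\delta^{1/10}-\delta^{1/2})^2\ge(10^{2/5}-1)^2\delta>2.2\,\delta .
\end{equation}

2) For (b), apply Lemma~\ref{lem:lf} with $\bar\beta=\beta$ and $s=\hat\eta$. By the choice of $r$, the resulting $Q$ satisfies the condition in step 1. On $\{Q\hat f\le\alpha\}$, we have $P_1\hat f\le\ell(\alpha)=\beta^*(\alpha)-(1-\varepsilon)\cE(r)$.

3) For (a), take $\bar\beta=\beta^*$. Let $\mathcal B$ be the convex set of laws $Q\ll\nu$ with $d_H^2(P_0,Q)\le78r/\varepsilon^2$. Any predictor $f$ can itself serve as the score in Lemma~\ref{lem:lf}, since $\beta_f\le\beta^*$. Hence $\inf_{Q\in\mathcal B}\{P_1f-\ell(Qf)\}\le0$ for every $f$, with the same $\ell$.

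The predictors form a convex, weak$^*$ compact subset of $L^\infty(\nu)$, and we view $\mathcal B$ as a subset of $L^1(\nu)$. By the minimax theorem of \citet{sion}, infimum and supremum may be exchanged for a function that is affine and continuous in each variable on a product of convex sets, one of which is compact. So for every $t>0$, there is a single $Q\in\mathcal B$ with $P_1f\le\ell(Qf)+t$ for all $f$. By \eqref{eq:change}, $\ex(\hat f)\ge(1-\varepsilon)\cE^*(r)-t$ with probability at least $2.2\,\delta$. Let $t\downarrow0$.

4) For (c), let $\sigma=\frac1{13}\min\{\alpha,\sqrt{\alpha\log(1/\delta)/n_0}\}$, and choose $S=\{\hat\eta>t\}$ with $P_0(S)=\alpha-\sigma$. Rescale $P_0$ on $S$ and on its complement to obtain a law $Q$ with $Q(S)=\alpha+\sigma$. Then
\[
d_H^2(P_0,Q)\le\chi^2(Q\|P_0)=\frac{4\sigma^2}{(\alpha-\sigma)(1-\alpha+\sigma)}\le\frac{16\sigma^2}\alpha\le\frac{\log(1/\delta)}{10n_0}.
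\]
Threshold sets are nested, so a threshold rule with $Q\hat f\le\alpha$ accepts only points of $S$. By \eqref{eq:dec}, it has $\ex(\hat f)\ge\xi\sigma$. Apply \eqref{eq:change}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Put $r'=\varepsilon^2\log(1/\delta)/(780n')$. For a small enough universal $c$, the bound on $n'$ gives $4\rho\le r'$. Theorem~\ref{thm:lower}(a) or (b) gives $e\ge(1-\varepsilon)\cE(r')\ge(1-\varepsilon)\cE(4\rho)$. Now apply Theorem~\ref{thm:power}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
1) For $25C^2r\le v\le1/4$, put $h=5C\sqrt{rv}\le v$. Consider a pair $(P_0,P_1)$ with nonincreasing likelihood ratio and ROC curve
\begin{equation}\label{eq:tent}
\beta(u)=\beta^*(u)=u+h\min\Big\{\frac uv,\frac{1-u}{1-v}\Big\}.
\end{equation}
Its slopes lie in $[2/3,2]$. Let $w=w_r(v)\le2\sqrt{rv}=2h/(5C)$ and $b=v+w$. Put weight $\pi=\min\{\alpha/b,(1-\alpha)/(1-b)\}$ on $v$. Put the remaining weight on $0$ if $\alpha\le b$, and on $1$ otherwise. This mixture has cost exactly $\alpha$, so
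\[
\Pi_\beta(\alpha;r)-\alpha\ge\pi(h-w)\ge\Big(1-\frac wv\Big)\Big(1-\frac wh\Big)(\beta(\alpha)-\alpha)\ge\Big(1-\frac{2w}h\Big)(\beta(\alpha)-\alpha).
\]
Thus $C\cE(r)\le\frac45(\beta(\alpha)-\alpha)$. At such a pair, the hypothesis therefore implies
\begin{equation}\label{eq:beat}
\Prob(P_1\hat f\le\alpha)\le2\delta .
\end{equation}
Below we use the fact that total variation distance at least $1/2$ forces $\chi^2$ divergence at least $1$.

2) We prove the bound involving $n_1$. We may assume $25C^2r\le1/4$. Let $P_0$ be uniform, and let $P_1$ have distribution function \eqref{eq:tent} with $v=1/4$. Suppose first that both samples are drawn from $P_0$. That pair has $\cE(r)=0$, so $P_0\hat f\ge\alpha$ with probability at least $1-2\delta$. Validity at the null law $(1-t)P_0+tP_1$ shows that, for the same data, $(1-t)P_0\hat f+tP_1\hat f\le\alpha$ with probability at least $1-\delta-n_0t$. Together these events imply $P_1\hat f\le\alpha$. Letting $t\downarrow0$, this has probability at least $1-3\delta$.

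Comparison with \eqref{eq:beat} shows that $P_0^{n_1}$ and $P_1^{n_1}$ are at total variation distance at least $1-5\delta\ge1/2$. Since $\chi^2(P_1\|P_0)=h^2/(v(1-v))\le34C^2r$, we obtain $\exp(34C^2rn_1)\ge2$.

3) We prove the bound involving $n_0$. We may assume $25C^2r\le n_0^{-1/2}$. For $1\le j\le I=\lfloor\frac14\log_2n_0\rfloor$, put $v_j=4^{-j}$, $h_j=5C\sqrt{rv_j}$ and $x_j=v_j+h_j\le1/2$. Let $P_1$ be uniform, and let $P_{0,j}$ have density $1-g_j$, where
\[
g_j(x)=\frac{h_j(\I(x\le x_j)-x_j)}{x_j(1-x_j)}.
\]
The pair $(P_{0,j},P_1)$ has ROC curve \eqref{eq:tent} with $v=v_j$, so \eqref{eq:beat} holds for it. At the pair $(P_1,P_1)$, validity gives $\Prob(P_1\hat f\le\alpha)\ge1-\delta$. Hence $I^{-1}\sum_jP_{0,j}^{n_0}$ and $P_1^{n_0}$ are at total variation distance at least $1-3\delta\ge1/2$. For $i\le j$,
\[
\int_0^1g_ig_j=\frac{h_ih_j}{x_i(1-x_j)}\le50C^2r\,2^{-(j-i)}.
\]
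Put $z=50C^2rn_0$. Computing the $\chi^2$ divergence of the mixture, and using $e^{zt}-1\le t(e^z-1)$ for $t\in[0,1]$, we get
\[
1\le\frac1{I^2}\sum_{i,j}\Big[\Big(1+\int_0^1g_ig_j\Big)^{n_0}-1\Big]\le\frac{e^z-1}{I^2}\sum_{i,j}2^{-|i-j|}\le\frac{3e^z}I .
\]
So $z\ge\log(I/3)$, which is at least $\frac12\log\log n_0$ for large $n_0$.
\end{proof}

\subsection{Covariate Shifts and Examples}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Given that it is retained, a labeled observation has law proportional to $\omega\,d\tilde P$, which is $P$. Given the retained indices and their labels, the two retained samples are therefore independent and i.i.d.\ from $P_0$ and $P_1$. Theorems~\ref{thm:type1} and~\ref{thm:power} apply.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(a) Here $P_0$ is concentrated on $\{\eta=\tau\}$, and $\beta(u)=\beta^*(u)=1-\xi+\xi u$ for $u>0$. For small $u>0$, put weight $\alpha-b_r(u)>0$ on $1$ and the rest on $u$. The cost is at most $\alpha$, and the power is at least $1-\xi+\xi(\alpha-b_r(u))$. Let $u\downarrow0$, so that $b_r(u)\to r$.

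(b) Let $\xi_0=\frac{\tau_0(1-p_y)}{(1-\tau_0)p_y}$ and $v=r^{1/(2\gamma+1)}$, so that $r/v=v^{2\gamma}$. Below, $c$ and $C$ are positive constants of the stated kind. The likelihood ratio is a bi-Lipschitz function of $\eta\in[0,\tau_0]$ and is at most $\xi_0$. In particular, $\beta(u)\le\beta^*(u)\le\xi_0u$.

By \eqref{eq:rank}, $\eta\ge\tau_v-2\epsilon_\eta$ on $\{U<v\}$. Hence $\beta(v)/v\ge\xi_0-C(v^\gamma+\epsilon_\eta)$. Also $\alpha\le b_r(v)\le v(1+2v^\gamma)$. Putting weight $\alpha/b_r(v)$ on $v$ and the rest on $0$ gives
\[
\Pi_\beta(\alpha;r)\ge\frac{\alpha\beta(v)}{b_r(v)}\ge\alpha\big(\xi_0-C(v^\gamma+\epsilon_\eta)-2\xi_0v^\gamma\big).
\]
Since $\beta^*(\alpha)\le\xi_0\alpha$, the upper bound follows.

For the lower bound, note that $\beta^*(u)=\int_0^u\xi_t\,dt$. So $\xi_0-Cu^\gamma\le\beta^*(u)/u\le\xi_0-cu^\gamma$ for $0<u\le1$. If $u\ge v$, this gives $\beta^*(u)\le(\xi_0-cv^\gamma)b_r(u)$. If $0<u<v$, then $w_r(u)/u\ge v^\gamma/\sqrt2$, and the same inequality holds after decreasing $c$. It is trivial at $u=0$. Therefore $\Pi_{\beta^*}(\alpha;r)\le\alpha(\xi_0-cv^\gamma)$, and $\cE^*(r)\ge\alpha(cv^\gamma-C\alpha^\gamma)$. This is at least $c\alpha v^\gamma/2$ when $\alpha/v$ is small enough.
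\end{proof}

\end{document}
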